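\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lam}{\Lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Comparing the Layers of Exterior Power Persistent Homology: Monotonicity, Inverse Stability, and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Comparing Exterior Power Layers}
\institute{}
\maketitle

\begin{abstract}
Each exterior power gives a distance between persistence modules, namely the bottleneck distance $\delta_i$ between $\Lam^iM$ and $\Lam^iM'$. We ask how these distances compare with one another. We prove that $\delta_1\ge\delta_2\ge\cdots$, and that from the second layer on, each step loses only one persistence landscape: for $i\ge2$, $\delta_i$ agrees up to an absolute constant with the maximum of $\delta_{i+1}$ and the uniform distance between the $i$-th landscapes. The constant is independent of $i$ and of the number of bars, and no such constant exists for $i=1$. For two arbitrary layers we find the optimal order of the comparison factor. It follows that all pointwise tensor powers of degree at least two induce bi-Lipschitz equivalent metrics on barcodes, none of which is bi-Lipschitz equivalent to the bottleneck distance.
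\end{abstract}

\section{Introduction}

The pointwise exterior power $\Lam^iM$ of a persistence module records which groups of $i$ features are alive together.\footnote{That is, $(\Lam^iM)_t=\Lam^i(M_t)$. Tensor powers are also taken pointwise. The graded powers of \cite{VC13}, in which birth times add, are a different construction.} Maruyama \cite{Mar25} described the barcodes of these layers, showed how to extract their longest bars, and proved that the distances $\delta_i=d_B(\Lam^iM,\Lam^iM')$ satisfy $\delta_i\le\delta_1$.

That inequality compares each layer with the input. It does not say how much discriminating power is gained or lost \emph{between one layer and the next}. Functoriality gives no answer, since one layer need not be a functor of another. For example, outside characteristic two, $-\mathrm{id}$ acts trivially on $\Lam^2$ but not on $\Lam^3$.

We show that the loss is measured by a single persistence landscape \cite{Bub15}. If $\ell_i$ is the uniform distance between the $i$-th landscapes of $M$ and $M'$, then
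\begin{equation}\label{eq:headline}
\max\{\delta_{i+1},\ell_i\}\ \le\ \delta_i\ \le\ C\max\{\delta_{i+1},\ell_i\}\qquad(i\ge2)
\end{equation}
for an absolute constant $C$. The closest earlier results on such inverse bounds are negative or local. Landscapes can be much closer than their barcodes \cite{Bub20}, and the landscape and bottleneck distances are locally but not coarsely equivalent \cite{AN25}. Our proofs draw on the staircase description of landscapes \cite{BBE22}, on interpolation between diagrams \cite{CEH07}, and on the use of Hall's theorem to turn boundary estimates and flows into matchings \cite{Lac92,ST10}.

We make four contributions. (i) Convex changes of the rank function do not increase the bottleneck distance, so $\delta_i$ is non-increasing (Theorem~\ref{thm:mono}). (ii) For $2\le i<j$, layer $j$ and the intervening landscapes determine $\delta_i$ up to a factor $O(j-i)$, and up to $O(j/i)$ if a Hausdorff distance is also given (Theorem~\ref{thm:main}). (iii) We deduce comparisons for tensor powers and for the full exterior algebra (Theorems~\ref{thm:tensor} and~\ref{thm:algebra}). (iv) Both factors in (ii) have optimal order, and $i\ge2$ is necessary (Proposition~\ref{prop:lb}).

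After fixing notation, we prove these results in the order listed.

\section{Basic Concepts and Fundamental Facts}\label{sec:prelim}

All barcodes are finite multisets of bounded intervals $[b,d)$, and we identify a module with its barcode. We write $nM$ for $n$ copies of $M$. The symbol $\lesssim$ hides an absolute constant, and $0/0$ is read as $0$.

\subsection{Exterior powers and rank functions}
Represent $[b,d)$ by the point $(b,-d)$ of $\Omega=\{(x,y):x+y<0\}$, with the $L_\infty$ metric and the coordinatewise order. Then $p\le z$ means that the interval $p$ contains the interval $z$, and intersection is the coordinatewise maximum $\vee$. The \emph{depth} of a point is its distance to $\partial\Omega$, which is half the length of the interval. Put $\one=(1,1)$.

The \emph{rank function} $\rho_M(z)=\#\{p\in M:p\le z\}$ on $\Omega$ determines $M$ by inclusion--exclusion. We abbreviate $\rho=\rho_M$ and $\rho'=\rho_{M'}$. The bars of $\Lam^iM$ are the nonempty intersections of $i$-element subsets of $M$ \cite[Theorem~1]{Mar25}. Those of $M^{\otimes i}$ arise in the same way from ordered $i$-tuples. Hence
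\[
\rho_{\Lam^iM}=\binom{\rho}{i},\qquad \rho_{M^{\otimes i}}=\rho^{\,i}.
\]

\subsection{Bottleneck, Hausdorff, and landscape distances}
An \emph{$\eps$-matching} pairs points at distance at most $\eps$ and leaves only points of depth at most $\eps$ unmatched. The bottleneck distance $d_B$ is the least $\eps$ for which one exists. Let $\mu,\mu'$ be the counting measures of two barcodes. By Hall's theorem and the Mendelsohn--Dulmage theorem \cite{MD58}, $d_B\le\eps$ if and only if
\begin{equation}\label{eq:hall}
\mu(Z)\le\mu'(Z^\eps)\quad\text{and}\quad\mu'(Z)\le\mu(Z^\eps)
\end{equation}
for every finite set $Z$ of points of depth greater than $\eps$, where $Z^\eps=Z+[-\eps,\eps]^2$. In particular $d_B(nM,nM')=d_B(M,M')$ for $n\ge1$.

The \emph{Hausdorff distance} $d_H\le d_B$ is the least $\eps$ such that each point of depth greater than $\eps$ in either barcode lies within $\eps$ of a point of the other.

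The $k$-th \emph{landscape} $\lambda_k^M(t)$ is the largest $r>0$ such that at least $k$ bars contain $[t-r,t+r)$, or $0$ if there is none. Throughout,
\[
\delta_i=d_B(\Lam^iM,\Lam^iM'),\quad \eta_i=d_H(\Lam^iM,\Lam^iM'),\quad \ell_k=\|\lambda^M_k-\lambda^{M'}_k\|_\infty .
\]
By definition, $\ell_k\le\eps$ if and only if
\begin{equation}\label{eq:landscape}
\rho(z)\ge k\Rightarrow\rho'(z+\eps\one)\ge k\quad\text{and}\quad\rho'(z)\ge k\Rightarrow\rho(z+\eps\one)\ge k
\end{equation}
whenever $z+\eps\one\in\Omega$ (cf.\ \cite{AN25}). Each landscape is $1$-Lipschitz for $d_B$ \cite{Bub15}. For $k\ge i$, $\lambda_k^M$ is landscape number $\binom ki$ of $\Lam^iM$, so
\begin{equation}\label{eq:easy}
\ell_k\le\delta_i\qquad(k\ge i).
\end{equation}

\subsection{Boxes}
A \emph{box} is a set $Q=(x_0,x_1]\times(y_0,y_1]\subset\Omega$. For a function $U$ on $\Omega$ put
\[
U(Q)=U(x_1,y_1),\quad X_U(Q)=U(Q)-U(x_0,y_1),\quad Y_U(Q)=U(Q)-U(x_1,y_0).
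\]
For a rank function, $X_U(Q)$ counts the points in $(x_0,x_1]\times(-\infty,y_1]$, and $Y_U(Q)$ counts those in $(-\infty,x_1]\times(y_0,y_1]$.

Suppose that $U=g\circ\rho$ with $g$ convex and non-decreasing. Then $X_U(Q)=g(k)-g(k-a)$, where $k=\rho(Q)$ and $a=X_\rho(Q)$, and likewise for $Y_U$. So all three quantities are monotone under inclusion of boxes. In particular, on the closure of $Q$, the function $U$ varies by at most $X_U(Q)$ along horizontal segments and by at most $Y_U(Q)$ along vertical ones.

\section{Structural Monotonicity Theorem}\label{sec:mono}

We build a multiple of each layer from the previous layer using one non-expansive operation.

\subsection{Deleting the first landscape}

\begin{lemma}\label{lem:peel}
For every barcode $M$ there is a barcode $TM$ with rank function $(\rho_M-1)_+$. Moreover, $d_B(TM,TM')\le d_B(M,M')$.
\end{lemma}

\begin{proof}
We use labelled configurations in $\R^2$. Points outside $\Omega$ are allowed and are ignored in the barcode. Choose linear orders $<_x$ and $<_y$ on the labels, compatible with the two coordinates. Let $p_1,\dots,p_m$ be the points whose labels are minimal in the intersection of these orders. List them increasingly for $<_x$, hence decreasingly for $<_y$.

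For $z\in\Omega$, the indices $t$ with $p_t\le z$ are consecutive, and there is at least one exactly when $\rho(z)>0$. Replacing $p_1,\dots,p_m$ by $p_1\vee p_2,\dots,p_{m-1}\vee p_m$ therefore lowers every positive value of $\rho$ by one. This defines $TM$ (cf.\ \cite{BBE22}).

Given an $\eps$-matching, move the points of $M$ linearly to their partners in unit time. Unmatched points travel to or from their nearest points of $\partial\Omega$. Divide $[0,1]$ into finitely many closed intervals, on each of which one pair of orders stays compatible. Over such an interval of length $s$, every output point moves by at most $\eps s$. If it lies outside $\Omega$ at one end and inside at the other, its depth at the latter is at most $\eps s$. So the output barcodes at the two ends are $\eps s$-matched, and the triangle inequality finishes the proof.\qed
\end{proof}

\subsection{Convex changes of rank}

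\begin{proposition}\label{prop:convex}
Let $f,g:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ be non-decreasing and vanish at $0$. Suppose that
\[
g(k)-g(k-1)=r_k\bigl(f(k)-f(k-1)\bigr)
\]
for rationals $0\le r_1\le r_2\le\cdots$. If barcodes $U,U',V,V'$ have rank functions $f\circ\rho$, $f\circ\rho'$, $g\circ\rho$, $g\circ\rho'$, then $d_B(V,V')\le d_B(U,U')$.
\end{proposition}

\begin{proof}
Put $r_0=0$. Comparing increments gives
\[
g(k)=\sum_{l\ge1}(r_l-r_{l-1})\bigl(f(k)-f(l-1)\bigr)_+ .
\]
Only finitely many $l$ matter, since $\rho$ and $\rho'$ are bounded. If $n$ is a common denominator of the corresponding $r_l$, then
$nV=\bigsqcup_l n(r_l-r_{l-1})\,T^{f(l-1)}U$,
and likewise for $V'$. Matching the summands by Lemma~\ref{lem:peel} gives $d_B(V,V')=d_B(nV,nV')\le d_B(U,U')$.\qed
\end{proof}

\begin{theorem}[Monotonicity of the layers]\label{thm:mono}
For all $M,M'$ and $i\ge1$, we have $\delta_{i+1}\le\delta_i$.
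\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:convex} with $f(k)=\binom ki$, $g(k)=\binom k{i+1}$, and $r_k=(k-i)_+/i$.\qed
\end{proof}

Thus closeness in one layer passes to all higher layers, even when the modules themselves are far apart.

\section{Inverse Stability of the Layers}\label{sec:inverse}

We now go downward, from layer $j$ to layer $i$. We express the difference of the two barcodes in layer $i$ as a flow on a grid, and bound this flow by the nearby mass of each barcode.

\subsection{From flows to matchings}
Consider two barcodes with rank functions $F,F'$ and counting measures $\mu,\mu'$. A \emph{cell} is a unit box with integer vertices. A \emph{splitting} is a decomposition $F-F'=G_1+G_2$ into real functions on $\mathbb Z^2\cap\Omega$. Its \emph{cost} on a cell $c$ is
\[
\phi(c)=\sum_{\text{vertical sides of }c}|\Delta G_1|\ +\sum_{\text{horizontal sides of }c}|\Delta G_2|,
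\]
where $\Delta$ is the increment along a side. The same formula defines a cost for any pair $(G_1,G_2)$, and this cost is subadditive in the pair.

\begin{lemma}\label{lem:cost}
Suppose that $|G_1|\le\alpha$ and $|G_2|\le\beta$ at the vertices of $c$. Suppose also that $G_1+G_2$ varies by at most $\alpha$ along the horizontal sides and by at most $\beta$ along the vertical sides. Then the cost on $c$ is at most $12\min\{\alpha,\beta\}$.
\end{lemma}

\begin{proof}
On a vertical side, $|\Delta G_1|\le2\alpha$ and $|\Delta G_1|\le|\Delta(G_1+G_2)|+|\Delta G_2|\le3\beta$. Horizontal sides are symmetric.\qed
\end{proof}

The next lemma is a two-measure version of the principle behind \cite{Lac92,ST10}.

\begin{lemma}\label{lem:transport}
Let $L,R$ be positive integers. Suppose that some splitting satisfies
\[
\sum_{c\subset Q}\phi(c)\le L\min\{\mu(Q^{2R}),\mu'(Q^{2R})\}
\]
for every $R\times R$ box $Q$ with integer vertices and $Q^{2R}\subset\Omega$. Then the two barcodes are at bottleneck distance at most $25L+12R+1$.
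\end{lemma}

\begin{proof}
Put $n=25L+12R$, and let $Z$ be a finite set of points of depth greater than $n+1$. Let $Z_t$ be the union of the sets $c^t$ over the cells $c$ meeting $Z$. Then $Z\subset Z_0$ and $Z_n\subset Z^{n+1}\subset\Omega$. By \eqref{eq:hall} and symmetry, it suffices to prove $\mu(Z_0)\le\mu'(Z_n)$.

The \emph{level} of a cell is the least integer $t\ge0$ with $c\subset Z_t$. The number $(\mu-\mu')(c)$ is the mixed second difference of $G_1+G_2$. It equals $\Delta G_1$ on the right side minus that on the left, plus $\Delta G_2$ on the top minus that on the bottom. On summing over $Z_t$, interior sides cancel, and every boundary side belongs to a cell of level $t$. Hence
\[
\Phi_t:=\mu(Z_t)-\mu'(Z_t)\le\sum_{c\text{ of level }t}\phi(c).
\]
Let $\Phi=\Phi_u$ be the minimum over $0\le t\le n$. If $\Phi\le0$ we are done, so assume $\Phi>0$.

Tile the plane by $R\times R$ squares, and let $0\le s\le s'\le n$. If a tile $Q$ contains a cell of level in $[s+3R,s'-3R]$, then $Q^{2R}\subset Z_{s'}\setminus Z_s$. Each point lies in $25$ enlarged tiles, so
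\[
(s'-s-6R)\,\Phi\le25L\min\{\mu(Z_{s'}\setminus Z_s),\mu'(Z_{s'}\setminus Z_s)\}.
\]
Adding the cases $(s,s')=(0,u)$ and $(u,n)$ gives
$\Phi\le\mu(Z_u\setminus Z_0)+\mu'(Z_n\setminus Z_u)$.
This rearranges to $\mu(Z_0)\le\mu'(Z_n)$.\qed
\end{proof}

\subsection{Counting bars in a box}
For the rest of this section fix $2\le i<j$. Put
\[
f(k)=\binom ki,\quad w(k)=\binom{k-1}{i-1},\qquad \tilde f(k)=\binom kj,\quad\tilde w(k)=\binom{k-1}{j-1},
\]
with all four equal to zero for $k\le0$. Thus $w$ and $\tilde w$ are the increments of $f$ and $\tilde f$. Write $F=f\circ\rho$ and $\mu$ for the rank function and counting measure of $\Lam^iM$. Tildes refer to layer $j$ and primes to $M'$. For $k\ge j$ define the non-increasing function
\[
\tau(k)=\frac{w(k)}{\tilde w(k)}=\binom{j-1}{i-1}\Big/\binom{k-i}{j-i}.
\]

\begin{lemma}\label{lem:box}
The following hold for every box $Q$.
\begin{enumerate}
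\item[(a)] $X_F(Q)\,Y_F(Q)\le2F(Q)\,\mu(Q)$.
\item[(b)] The function $h(k)=\sum_{l=i}^kw(l)/\sqrt{f(l)}$ is convex and non-decreasing. For $H=h\circ\rho$ we have $X_F/\sqrt F\le X_H\le2X_F/\sqrt F$ on $Q$, and likewise for $Y$.
\item[(c)] If $\rho(Q)\ge j$, then $\tau(\rho(Q))\,\tilde\mu(Q)\le\frac{j-1}{i-1}\,\mu(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $k=\rho(Q)$, $a=X_\rho(Q)$, and $b=Y_\rho(Q)$. We may assume $k\ge i$. The sequence $w(l)^2/f(l)$ is non-decreasing for $l\ge i$, since its successive ratios are $l^2/((l+1)(l-i+1))$ and $i\ge2$.

(a) Let $r=w(k-a)/w(k)$. The preceding observation gives $r^2\le f(k-a)/f(k)$. Also $w(l-a)\le r\,w(l)$ for $l\le k$, because $w(l-a)/w(l)=\prod_{t=1}^{i-1}(1-\frac a{l-t})$ when $l-a\ge i$. The value of $\rho$ at the bottom left corner is at least $k-a-b$. Inclusion--exclusion gives
\[
\mu(Q)\ge\sum_{l=k-b+1}^k\bigl(w(l)-w(l-a)\bigr)\ge(1-r)\,Y_F(Q).
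\]
Finally, $1-r\ge(1-r^2)/2\ge X_F(Q)/(2F(Q))$.

(b) Convexity is the opening observation. For $i\le l\le k$,
\[
\frac{w(l)}{\sqrt{f(k)}}\le\frac{w(l)}{\sqrt{f(l)}}\le2\bigl(\sqrt{f(l)}-\sqrt{f(l-1)}\bigr).
\]
Sum over those $l$ exceeding $k-a$, and use $\sqrt s-\sqrt t\le(s-t)/\sqrt s$ for $s\ge t$.

(c) Among the $k$ points below the top right corner, call a subset \emph{good} if its join lies in $Q$. Supersets of good sets are good. A good $j$-set contains a good pair, hence at least $\binom{j-2}{i-2}$ good $i$-sets. Double counting gives $\binom{j-2}{i-2}\tilde\mu(Q)\le\binom{k-i}{j-i}\mu(Q)$, which is the claim.\qed
\end{proof}

\subsection{Comparing half-strips}
Until Theorem~\ref{thm:main}, assume that $\delta_j\le1$ and that
\begin{equation}\label{eq:shift}
\rho(z)\le\rho'(z+\one),\qquad\rho'(z)\le\rho(z+\one)\qquad(z+\one\in\Omega).
\end{equation}
Put $q=\lceil2j/(i-1)\rceil$ and
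\begin{equation}\label{eq:R}
R=\begin{cases}4q+5&\text{if }\eta_i\le1,\\ 4q+5+2(j-i)&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:strip}
If $Q^R\subset\Omega$, then $Y_F(Q)\le2Y_{F'}(Q^R)$. The same holds for $X$, and with $F$ and $F'$ exchanged.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first inequality, and we may assume $Y_F(Q)>0$. For integers $0\le t\le R$ define $s_t,b_t,s'_t,b'_t$ by
\begin{align*}
s_t&=\rho(x_1+t,y_0),& s_t+b_t&=\rho(x_1+t,y_1),\\
s'_t&=\rho'(x_1+t,y_0-1),& s'_t+b'_t&=\rho'(x_1+t,y_1+1).
\end{align*}
All four sequences are non-decreasing. Put $b=b_0$ and $b'=b'_R$. Then $b\ge1$, $s_0+b\ge i$, and
\begin{equation}\label{eq:twoY}
Y_F(Q)=f(s_0+b)-f(s_0),\qquad Y_{F'}(Q^R)\ge f(s'_R+b')-f(s'_R).
\end{equation}
By \eqref{eq:shift}, $s_t+b\le s'_{t+1}+b'$ and $s'_t\le s_{t+1}$. Hence
\begin{equation}\label{eq:add}
s_{t+2}\ge s_t+b-b'\quad(t\le R-2),\qquad s'_R\ge s_{R-1}+b-b'.
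\end{equation}
A $1$-matching in layer $j$ sends the points of $(-\infty,x_1+t]\times(y_0,y_1]$ injectively into $(-\infty,x_1+t+1]\times(y_0-1,y_1+1]$. Since $s'_{t+1}\le s_{t+2}$ and $b'_{t+1}\le b'$, this gives
\begin{equation}\label{eq:mult}
\tilde f(s_t+b)-\tilde f(s_t)\le b'\,\tilde w(s_{t+2}+b')\qquad(t\le R-2).
\end{equation}

We first show that $b'\ge1$. If $\eta_i\le1$, a point counted by $Y_F(Q)$ has a neighbor counted by $Y_{F'}(Q^1)$, so $b'_1\ge1$. Otherwise suppose $b'=0$. Then \eqref{eq:add} gives $s_t+b\ge j$ at $t=2(j-i)\le R-2$, contradicting \eqref{eq:mult}.

If $b\le2b'$, the lemma follows from \eqref{eq:twoY}, since $w$ is non-decreasing and $s_0+b\le s'_R+b'$. So assume $\kappa=b/b'>2$. By \eqref{eq:add}, $s_4\ge s_0+b\ge i$. We claim that
\begin{equation}\label{eq:growth}
s_{t+4}\ge\kappa^{1/(2j)}s_t\qquad(4\le t\le R-4).
\end{equation}
If $s_t<2j$, then $b-b'\ge\kappa-1$ gives $s_{t+4}/s_t\ge1+(\kappa-1)/(2j)\ge\kappa^{1/(2j)}$. If $s_t\ge2j$, then \eqref{eq:mult} and $s_{t+4}\ge s_{t+2}+b'$ give
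\[
\kappa\le\frac{\tilde w(s_{t+4})}{\tilde w(s_t)}=\prod_{l=1}^{j-1}\Bigl(1+\frac{s_{t+4}-s_t}{s_t-l}\Bigr)\le\Bigl(\frac{s_{t+4}}{s_t}\Bigr)^{2j},
\]
where we used $s_t-l\ge s_t/2$. This proves \eqref{eq:growth}.

Applying it $q$ times yields $w(s_{R-1})/w(s_4)\ge(s_{R-1}/s_4)^{i-1}\ge\kappa$. Therefore
\[
Y_F(Q)\le b\,w(s_4)\le b'w(s_{R-1})\le b'w(s'_R)\le Y_{F'}(Q^R),
\]
as required.\qed
\end{proof}

\subsection{A splitting of small cost}
For a box $P$, let $\bar F(P)$ be the larger of $F(P)$ and $F'(P)$. Define $\bar X(P)$ and $\bar Y(P)$ in the same way from $X_F,X_{F'}$ and $Y_F,Y_{F'}$.

\begin{proposition}\label{prop:split}
There is a splitting of $F-F'$ such that every cell $c$ with $P=c^1\subset\Omega$ satisfies
\[
\phi(c)\lesssim\frac ji\left(\frac{\bar X(P)\,\bar Y(P)}{\bar F(P)}+\min\{\mu(P),\mu'(P)\}\right).
\]
\end{proposition}

\begin{proof}
We rescale the matching of layer $j$ where the ranks vary slowly, and use a crude splitting elsewhere.

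\smallskip\noindent\emph{Flat boxes.}
For a box $P$, let $k^-$ and $k^+$ be the least and greatest values taken by $\rho$ and $\rho'$ on its closure. Put $\omega=(k^+-k^-)/k^+$. Call $P$ \emph{flat} if $k^-\ge2j$ and $\omega\le1/(4j)$. Sub-boxes of flat boxes are flat.

On a flat box put $\tau_P=\tau(k^+)$. For $k^-\le l\le k^+$ we have
$\tilde w(l)/\tilde w(k^+)=\prod_{t=1}^{j-1}(1-\frac{k^+-l}{k^+-t})\ge1-2j\omega$, and so
\begin{equation}\label{eq:tau}
\tau_P\le\tau(l)\le(1+4j\omega)\,\tau_P\le2\tau_P .
\end{equation}
For distinct $l,l'\in[k^-,k^+]$, the ratio $(f(l)-f(l'))/(\tilde f(l)-\tilde f(l'))$ is a weighted average of such values of $\tau$, so it obeys the same bounds. In particular,
\begin{equation}\label{eq:tauX}
\tau_PX_{\tilde F}(P)\le\bar X(P),\qquad\tau_PY_{\tilde F'}(P)\le\bar Y(P).
\end{equation}

\smallskip\noindent\emph{Definition of the splitting.}
Let $v=(x,y)$ be a lattice point with $N_v=v+(-1,1]^2\subset\Omega$. The values at other lattice points play no role. By \eqref{eq:shift}, both $F(v)$ and $F'(v)$ lie between $F(v-\one)$ and $F(v+\one)$. We can therefore choose $G_1(v),G_2(v)$ with sum $F(v)-F'(v)$ and
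\begin{equation}\label{eq:plain}
|G_1(v)|\le X_F(N_v),\qquad|G_2(v)|\le Y_F(N_v).
\end{equation}
We do so when $N_v$ is not flat.

When $N_v$ is flat, we use a fixed $1$-matching of layer $j$. Summing over its pairs $(p,p')$, with brackets denoting indicators, put
\begin{align*}
A_1(v)&=\sum\bigl([p_x\le x]-[p'_x\le x]\bigr)[p_y\le y],\\
A_2(v)&=\sum[p'_x\le x]\bigl([p_y\le y]-[p'_y\le y]\bigr).
\end{align*}
No unmatched point lies below $v$, since $v$ has depth greater than $1$. So $A_1+A_2=\tilde F-\tilde F'$ at $v$. A pair contributing to $A_1(v)$ has $p_x,p'_x\in(x-1,x+1]$, and similarly for $A_2$. Hence
\begin{equation}\label{eq:A}
|A_1(v)|\le X_{\tilde F}(N_v),\qquad|A_2(v)|\le Y_{\tilde F'}(N_v).
\end{equation}
Let $\theta(v)=(F-F')(v)/(\tilde F-\tilde F')(v)$ if $\rho(v)\ne\rho'(v)$, and $\theta(v)=\tau(\rho(v))$ otherwise. Set $G_1=\theta A_1$ and $G_2=\theta A_2$ at $v$.

By \eqref{eq:tau}--\eqref{eq:A}, both kinds of vertices satisfy
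\begin{equation}\label{eq:tame}
|G_1(v)|\le2\bar X(N_v),\qquad|G_2(v)|\le2\bar Y(N_v).
\end{equation}

\smallskip\noindent\emph{The cost.}
Let $P=c^1$, which contains $N_v$ for every vertex $v$ of $c$. From now on $k^\pm,\omega,\bar X,\bar Y,\bar F$ refer to $P$. We show that
\begin{equation}\label{eq:costomega}
\phi(c)\lesssim\min\{1,j\omega\}\min\{\bar X,\bar Y\}+\frac ji\min\{\mu(P),\mu'(P)\}.
\end{equation}
Lemma~\ref{lem:cost} and \eqref{eq:tame} always give $\phi(c)\le24\min\{\bar X,\bar Y\}$, which vanishes if $\omega=0$. If $P$ is not flat and $\omega>0$, then $\omega\ge1/(4j)$, because ranks are integers. This proves \eqref{eq:costomega} when $P$ is not flat.

If $P$ is flat, write $(G_1,G_2)=\tau_P(A_1,A_2)+(E_1,E_2)$ at the four vertices. A pair contributing to $\Delta A_1$ on a vertical side, or to $\Delta A_2$ on a horizontal side, has both of its points in $P$. The first summand therefore costs at most
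\[
4\tau_P\min\{\tilde\mu(P),\tilde\mu'(P)\}\le4\,\frac{j-1}{i-1}\min\{\mu(P),\mu'(P)\},
\]
by Lemma~\ref{lem:box}(c) and monotonicity of $\tau$. For the second summand, \eqref{eq:tau}, \eqref{eq:tauX} and \eqref{eq:A} give $|E_1|\le4j\omega\bar X$ and $|E_2|\le4j\omega\bar Y$. Moreover,
\[
E_1+E_2=(F-\tau_P\tilde F)-(F'-\tau_P\tilde F').
\]
Along any side, \eqref{eq:tau} gives $|\Delta(F-\tau_P\tilde F)|\le4j\omega|\Delta F|$, and likewise for $F'$. So Lemma~\ref{lem:cost} applies with $\alpha=8j\omega\bar X$ and $\beta=8j\omega\bar Y$. This proves \eqref{eq:costomega} in the flat case.

It remains to eliminate $\omega$. We may assume $\bar F=f(k^+)>0$, since otherwise $\phi(c)=0$. As $f(k^-)/f(k^+)\le(1-\omega)^i\le e^{-i\omega}$,
\[
\min\{1,j\omega\}\le\frac ji\min\{1,i\omega\}\le\frac{2j}i\cdot\frac{f(k^+)-f(k^-)}{\bar F}.
\]
The intervals spanned by the values of $F$ and of $F'$ on the closure of $P$ intersect, by \eqref{eq:shift}. Hence $f(k^+)-f(k^-)\le2(\bar X+\bar Y)\le4\max\{\bar X,\bar Y\}$. Substituting in \eqref{eq:costomega} completes the proof.\qed
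\end{proof}

We now drop the standing assumptions on $M$ and $M'$.

\begin{theorem}[Inverse stability]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $M,M'$ be barcodes, let $2\le i<j$, and put $\eps_{ij}=\max\{\delta_j,\ell_i,\dots,\ell_{j-1}\}$. Then
\begin{gather}
\eps_{ij}\ \le\ \delta_i\ \le\ C\,(j-i)\,\eps_{ij},\label{eq:main1}\\
\max\{\eps_{ij},\eta_i\}\ \le\ \delta_i\ \le\ C\,\frac ji\,\max\{\eps_{ij},\eta_i\}.\label{eq:main2}
\end{gather}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:mono}, \eqref{eq:easy}, and $d_H\le d_B$. For the upper bounds, rescale the line. It suffices to show that $\eps_{ij}\le1$ implies $\delta_i\lesssim j-i$, and that it implies $\delta_i\lesssim j/i$ when also $\eta_i\le1$.

By \eqref{eq:easy} for layer $j$, we have $\ell_k\le1$ for every $k\ge i$. Let $I$ be an interval containing all bars of $M$ and $M'$. Replace $M$ by $T^{i-1}M\sqcup(i-1)\{I\}$, and likewise $M'$. The new rank function is $\max\{\rho,i-1\}$ on subintervals of $I$ and zero elsewhere. So the layers of degree at least $i$ are unchanged, and \eqref{eq:shift} now holds by \eqref{eq:landscape}.

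Take $R$ from \eqref{eq:R} and the splitting of Proposition~\ref{prop:split}. Let $Q$ be an $R\times R$ box with integer vertices and $Q^{2R}\subset\Omega$. We claim that
\begin{equation}\label{eq:goal}
\sum_{c\subset Q}\phi(c)\lesssim\frac ji\,\mu(Q^{2R}).
\end{equation}
Since $\sum_c\mu(c^1)\le9\mu(Q^1)$, only the product term needs attention.

Let $U=h\circ\rho+h\circ\rho'$, and put $\xi=X_U(Q^1)$ and $\zeta=Y_U(Q^1)$. Suppose that $c$ lies in column $V$ and row $W$ of $Q$. By Lemma~\ref{lem:box}(b) and monotonicity, the product term of $c$ is at most $X_U(V^1)Y_U(W^1)$. The numbers $X_U(V^1)$ sum to at most $3\xi$ over the columns, and similarly for the rows. Thus
\[
\sum_{c\subset Q}\frac{\bar X(c^1)\,\bar Y(c^1)}{\bar F(c^1)}\le9\,\xi\zeta .
\]
Put $S=\bar F(Q^1)$, which we may assume positive, and put $X=X_F(Q^{2R})$ and $Y=Y_F(Q^{2R})$. Lemma~\ref{lem:box}(b) gives $\xi,\zeta\le4\sqrt S$. By \eqref{eq:shift}, both $F(Q^2)$ and $F'(Q^2)$ are at least $S$. Applying Lemmas~\ref{lem:box}(b) and~\ref{lem:strip} to $Q^2$, we get
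\[
\xi\le X_U(Q^2)\le\frac{4\bar X(Q^2)}{\sqrt S}\le\frac{8X}{\sqrt S},\qquad\text{and likewise}\quad\zeta\le\frac{8Y}{\sqrt S}.
\]
The value of $F$ at the bottom left corner of $Q^{2R}$ is at most $S$, so $F(Q^{2R})\le S+X+Y$. By Lemma~\ref{lem:box}(a),
\[
\xi\zeta\le\frac{64\,XY}{\max\{S,X,Y\}}\le\frac{192\,XY}{F(Q^{2R})}\le384\,\mu(Q^{2R}).
\]
This proves \eqref{eq:goal}. The bound in Proposition~\ref{prop:split} is symmetric in the two barcodes, so \eqref{eq:goal} also holds with $\mu'$.

Lemma~\ref{lem:transport} now gives $\delta_i\lesssim j/i+R$. Since $q\lesssim j/i\lesssim j-i$, both upper bounds follow from \eqref{eq:R}.\qed
\end{proof}

Taking $j=i+1$ gives \eqref{eq:headline}.

\section{Stability of Tensor Powers and the Exterior Algebra}\label{sec:tensor}

Tensor powers discard no landscapes, so they can be compared without extra terms. Put $\delta^\otimes_n=d_B(M^{\otimes n},M'^{\otimes n})$.

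\begin{theorem}[Equivalence of tensor powers]\label{thm:tensor}
For $2\le i\le j$,
\[
\delta^\otimes_j\ \le\ \delta^\otimes_i\ \le\ 2C\,\frac ji\,\delta^\otimes_j .
\]
\end{theorem}

\begin{proof}
The first inequality follows from Proposition~\ref{prop:convex}, since $t\mapsto t^{j/i}$ is convex.

For the second, add to both barcodes $i-1$ copies of an interval containing all their bars. Mark the resulting quantities with a hat. For $n\ge i$, the rank function of $\Lam^n\hat M$ is $\binom{\rho+i-1}n$. The increments of $k\mapsto\binom{k+i-1}n$ and of $k\mapsto k^n$ are $\sigma_n(k)=\binom{k+i-2}{n-1}$ and $t_n(k)=n\int_{k-1}^kx^{n-1}dx$. For $k\ge1$,
\[
1-\frac{n-1}k\le\Bigl(\frac{k-1}k\Bigr)^{n-1}\le\frac{t_n(k)}{t_n(k+1)}\le\Bigl(\frac k{k+1}\Bigr)^{n-1}\le\frac k{k+n-1}.
\]
Whenever $\sigma_n(k)>0$, we also have $\sigma_n(k)/\sigma_n(k+1)=1-(n-1)/(k+i-1)$.

It follows that $t_i/\sigma_i$ is non-decreasing. Now take $n=2j-1$. If $\sigma_n(k)>0$, then $k\ge i$, so $(n-1)/(k+i-1)\ge(j-1)/k$. Hence $\sigma_n/t_j$ is non-decreasing. Proposition~\ref{prop:convex} gives $\delta_i^\otimes\le\hat\delta_i$ and $\hat\delta_n\le\delta_j^\otimes$.

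For $k\ge i$, the $k$-th landscape of $\hat M$ is landscape number $(k-i+1)^j$ of $M^{\otimes j}$, so $\hat\ell_k\le\delta^\otimes_j$. Ignoring multiplicities, both $\Lam^i\hat M$ and $M^{\otimes j}$ consist of the nonempty intersections of one or two bars of $M$. So $\hat\eta_i\le\delta_j^\otimes$. Apply \eqref{eq:main2} to layers $i$ and $n$.\qed
\end{proof}

For the full exterior algebra $\Lam^\bullet M=\bigoplus_{i\ge1}\Lam^iM$, the bottleneck distance can be estimated without solving any matching problem.

\begin{theorem}[The full exterior algebra]\label{thm:algebra}
Let $\eps$ be the larger of $\sup_k\ell_k$ and $d_H(\Lam^\bullet M,\Lam^\bullet M')$. Then $\eps\le d_B(\Lam^\bullet M,\Lam^\bullet M')\lesssim\eps$.
\end{theorem}

\begin{proof}
The rank functions are now $F=2^\rho-1$ and $F'=2^{\rho'}-1$, and the lower bound follows as in \eqref{eq:easy}. For the upper bound, rescale so that $\eps\le1$. Then \eqref{eq:shift} holds, and we use the splitting \eqref{eq:plain} at all vertices.

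Let $c^2\subset\Omega$. By Lemma~\ref{lem:cost}, $\phi(c)\le24\min\{\bar X(c^1),\bar Y(c^1)\}\le24\bar F(c^1)$. If $\phi(c)>0$, the Hausdorff bound makes both $X_\rho(c^2)$ and $Y_\rho(c^2)$ positive. So $M$ has two points, possibly equal, whose join lies in $c^2$. Counting the subsets that contain them gives
\[
\mu(c^2)\ge2^{\rho(c^2)-2}\ge\bar F(c^1)/4 .
\]
The same holds for $\mu'$. Lemma~\ref{lem:transport} applies with $R=1$ and $L=96$.\qed
\end{proof}

\section{Optimality: Lower Bounds for the Comparison Factors}\label{sec:lb}

One family of examples shows that the first layer is exceptional and that the factors in Theorem~\ref{thm:main} have the right order.

\begin{proposition}[Lower bounds]\label{prop:lb}
There are pairs of barcodes with $\ell_k\le1$ for all $k$ that realize each of the following.
\begin{enumerate}
\item[(a)] For any $m\ge2$: $\delta_2\le1$ and $\delta_2^\otimes\le1$, but $\delta_1\ge m/2$.
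\item[(b)] For any $2\le i<j$: $\delta_j=0$, but $\delta_i\ge(j-i)/2$.
\item[(c)] For any $2\le i\le j-2$: $\delta_j=0$ and $\eta_i\le1$, but $\delta_i\ge j/(2i)-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Below, $s$ and $t$ are integers. Put $W=\{[s,10m):1\le s\le m\}$ and $J=[0,m)$. In each case $M\supset W$ and $M'=M\sqcup\{J\}$. If $[b,d)\subset J$ has length greater than $2$, some bar of $W$ contains $[b+1,d-1)$ but not $[b,d)$. Hence $\rho(z)\le\rho'(z)\le\rho(z+\one)$, and all $\ell_k\le1$.

(a) Let $W^*=\{[-10m,t):0\le t<m\}$ and $M=W\sqcup W^*$. No bar of $M$ is within $m$ of $J$, so $\delta_1\ge m/2$. Apart from the common part $\Lam^2W\sqcup\Lam^2W^*$, the second layers are
\[
\Gamma=\{[s,t):1\le s<t\le m-1\},\qquad\Gamma'=\{[s,t):0\le s<t\le m\}\setminus\{J\}.
\]
Match the bars with $s+t=m$ to themselves. Match every other $[s,t)\in\Gamma'$ of length greater than $2$ to $[s+1,t-1)$. This is a $1$-matching, so $\delta_2\le1$. Shrinking every bar in this way also gives a $1$-matching of $\Gamma'\sqcup\{J\}$ with $\Gamma$. Since $M^{\otimes2}=M\sqcup2\Lam^2M$, and likewise for $M'$, the two matchings together give $\delta^\otimes_2\le1$.

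(b) Take $m=j-1$ and $M=W$. Fewer than $j$ bars are alive at any time, so $\delta_j=0$. The bar $[i-1,m)$ of $\Lam^iM'$ has length $j-i$, while every bar of $\Lam^iM$ dies at $10m$.

(c) Take $m=j-2$ and $M=W\sqcup\{J\}$. Again $\delta_j=0$. As sets, the $i$-th layers differ only by $[i-2,m)$, which is within $1$ of their common bar $[i-1,m)$. So $\eta_i\le1$.

Put $n=\lceil\delta_i\rceil\le m$ and $k=m-2n-1$. It suffices to prove $2in\ge m-i+1$, which is immediate if $k<i-1$. Otherwise, $\Lam^iM'$ has at least $2\binom k{i-1}$ bars $[s,m)$ with $s\le k$, all of depth greater than $n$. An $n$-matching must send them to the $\binom{k+n}{i-1}$ bars $[s,m)$ of $\Lam^iM$ with $s\le k+n$. Therefore
\[
2\le\binom{k+n}{i-1}\Big/\binom k{i-1}\le\exp\frac{n(i-1)}{k-i+2}.
\]
This gives $2n(i-1)\ge k-i+2$, which is the required inequality.\qed
\end{proof}

\section{Conclusions}

The exterior layers define a non-increasing sequence of distances (Theorem~\ref{thm:mono}). From the second layer on, consecutive distances differ by one landscape, up to an absolute constant (Theorem~\ref{thm:main}). The step from the first layer to the second can lose an unbounded factor even when all landscapes are retained (Proposition~\ref{prop:lb}). Tensor powers show the same division: all degrees from two onward give a single bi-Lipschitz class of metrics (Theorem~\ref{thm:tensor}), and degree one lies outside it.

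The dependence on $i$ and $j$ in Theorem~\ref{thm:main} has optimal order, but the absolute constant from our proof is large. We do not know the best constant in \eqref{eq:headline}.

\end{document}
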